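\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\Ex{\mathop{\mathbb{E}}\nolimits}
\def\Pr{\mathop{\mathbb{P}}\nolimits}
\def\Var{\mathop{\rm Var}\nolimits}
\def\artanh{\mathop{\rm artanh}\nolimits}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\G{\mathcal{G}}
\def\Ks{K_{\rm sym}}
\def\Kc{K_{\rm cen}}
\def\Kg{K_{\rm gen}}

\begin{document}

\title{Nemirovski's Inequalities in Subspaces of $\ell_\infty^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction.}

Variances of independent random variables add up, and part of this familiar fact survives in normed spaces. Consider independent random vectors $X_1,\ldots,X_n$ in a real normed space $(\B,\|\cdot\|)$, with sum $S_n$ and with $\sigma^2 := \sum_i \Ex\|X_i\|^2 < \infty$. An inequality of Nemirovski's type \cite{Nem} reads
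\begin{equation}
\label{eq:Nem}
	\Ex \|S_n - \Ex S_n\|^2 \ \le \ K \sigma^2 .
\end{equation}
D\"umbgen, van de Geer, Veraar and Wellner \cite{DGVW} found explicit constants $K$ in three cases: the \emph{general} one, the \emph{centered} one ($\Ex X_i = 0$), and the \emph{symmetric} one ($X_i$ and $-X_i$ have the same law). Two of their results have quite different origins. John's theorem gives $K = \dim(\B)$. For the maximum norm on $\R^d$, that is, for $\B = \ell_\infty^d$ with $d \ge 3$, they obtain $8\log(2d)$, $2e\log d - e$ and $2\log(2d)$ in the three cases. Each kind of bound comes with its own example showing that the order is right.

What is the truth when both kinds apply? This happens if $\B$ is a $k$-dimensional subspace of $\ell_\infty^d$, or equivalently, if its unit ball is a $k$-dimensional polytope with at most $2d$ facets. A statistician meets such a norm when estimating $d$ linear functions of a $k$-dimensional mean simultaneously. Let
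$$
	\Ks(k,d) \ \le \ \Kc(k,d) \ \le \ \Kg(k,d)
$$
be the smallest constants for which \eqref{eq:Nem} holds, in the respective case, for all $n$ and all subspaces of $\ell_\infty^d$ of dimension at most $k$. Throughout, $L := \log(2d)$, and $\epsilon_1,\epsilon_2,\ldots$ are independent uniform random signs. Two examples indicate what to expect.

\begin{example} \textbf{(All sign vectors)} \
\label{ex:cube}
Let $x_1,\ldots,x_k$ be the columns of the matrix whose rows are the $d = 2^{k-1}$ vectors in $\{-1,1\}^k$ with first entry $1$. They span an isometric copy of $\ell_1^k$ in $\ell_\infty^d$. For $X_i = \epsilon_i x_i$ we have $\|S_k\|_\infty = k$ and $\sigma^2 = k$. So the constant $k$ is needed once $L \ge k\log 2$.
\end{example}

\begin{example} \textbf{(Random sign vectors)} \
\label{ex:code}
Now draw $d$ rows independently and uniformly from $\{-1,1\}^k$. The coordinates of $S_k$ become independent sums of $k$ signs, whose large deviations are governed by
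\begin{equation}
\label{eq:J}
	J(u) \ := \ \sum_\pm \frac{1\pm\sqrt u}{2}\log(1\pm\sqrt u)
	\ = \ \sum_{j=0}^\infty \frac{u^{j+1}}{(2j+1)(2j+2)} , \qquad 0 \le u \le 1 .
\end{equation}
Let $\psi$ be the inverse of $J$ on $[0,\log 2]$, and put $\psi(t) := 1$ for $t > \log 2$. For large $k$ and $d$, the ratio $\Ex\|S_k\|_\infty^2/\sigma^2$ is about $k\psi(L/k)$.
\end{example}

Our main result is that Example~\ref{ex:code} is asymptotically the worst one for symmetric summands:
$$
	\Ks(k,d) \ = \ k\,\psi(L/k) + O\bigl(\log(2+\min(k,L))\bigr) ,
$$
uniformly in $k$ and $d$. The function $\psi$ leaves the origin with slope $2$ and reaches $1$ at $\log 2$. Thus the bounds $2L$ and $k$ of \cite{DGVW} belong to the two ends of one sharp curve. We prove the same formula for centered summands unless $1/4 < L/k < \log 2$; in that window our upper bound is larger by a factor of at most $1.07$. For general summands the formula is false. If $k \to \infty$ with $L/k \to t$, and then $t \to 0$, the ratio $K/k$ behaves like
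$$
	2t - \tfrac23 t^2 \quad\text{(symmetric and centered)}, \qquad\quad
	2t - \tfrac29 t^2 \quad\text{(general)},
$$
up to $o(t^2)$. The example for the general case is built from perturbed Hadamard matrices.

The closest earlier result is the converse in Shannon's rate-distortion theorem \cite{Sha}. It yields the function $\psi$ for $k$ summands $\epsilon_i x_i$ of equal norm. Here the number of summands is unrestricted, and the work lies in letting the dimension take its place. Massart and Rossignol \cite{MR} refined \eqref{eq:Nem} differently, by replacing $\sigma^2$ with a smaller variance term. Basu and Kuchibhotla \cite{BK} and Chang \cite{Cha} determined worst-case expected maxima up to universal factors, in terms of $n$, $d$ and moment bounds. The scale $k \asymp \log d$ is also the threshold in Pisier's dichotomy, recently proved by Altschuler and Tikhomirov \cite{AT}. We know of no earlier bound that is sharp in $k$ and $d$ jointly.

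Section~\ref{sec:info} explains the method, which assigns to each summand a share of the entropy $L$ and a share of the dimension $k$. Section~\ref{sec:sym} treats symmetric summands, and Section~\ref{sec:nonsym} the other two cases. In Section~\ref{sec:comp} we compare the constants and say what remains open. The proofs are collected in Section~\ref{sec:proofs}.

\section{The information approach: Sharing out entropy and dimension.}
\label{sec:info}

In this section $\B$ is any normed space of dimension at most $k$. Each $X_i$ takes finitely many values, and $a_i^2 := \Ex\|X_i\|^2 > 0$. Let $Y$ be a function of $(X_1,\ldots,X_n)$ with values in the unit ball of the dual space. We want to bound
$$
	M \ := \ \bigl( \Ex\langle Y, S_n - \Ex S_n\rangle \bigr)^2 / \sigma^2
$$
in terms of $k$ and the entropy $H(Y)$. We write $I(\cdot\,;\cdot)$ for mutual information; see \cite{CT} for its basic properties. Bounding the bias of a selected statistic by information is an idea of Russo and Zou \cite{RZ}, which Bu, Zou and Veeravalli \cite{BZV} applied one summand at a time.

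Fix coordinates in $\B$ and the dual coordinates for $Y$, and define
$$
	g_i(x) := \Ex(Y \mid X_i = x) - \Ex Y , \qquad
	\Gamma_i := \Ex g_i(X_i)g_i(X_i)^\top , \qquad
	\Gamma := \sum_i \Gamma_i .
$$
For a possible value $x \ne 0$ of $X_i$ put
$$
	\Delta_i(x) := \frac{\langle g_i(x),x\rangle}{\|x\|} , \qquad
	w_i(x) := \frac{x^\top(\Gamma - \Gamma_i)x}{\|x\|^2} ,
$$
and let $\Delta_i(0) := w_i(0) := 0$. The \emph{gain} of the $i$-th summand is
$$
	m_i \ := \ a_i^{-1}\Ex\langle Y, X_i - \Ex X_i\rangle \ = \ a_i^{-1}\Ex\bigl(\|X_i\|\,\Delta_i(X_i)\bigr) .
$$
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:CS}
	M \ \le \ \sum_i m_i^2 \qquad\text{and}\qquad m_i^2 \ \le \ \Ex\Delta_i(X_i)^2 .
\end{equation}

\paragraph{Shares of the entropy.}
Let $A$ be a random set, independent of the summands, which contains each index $l \ne i$ independently with probability $s$. Let $\G_{i,s}$ be the $\sigma$-field generated by $A$ and $(X_l)_{l\in A}$, and define
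$$
	C_i \ := \ \int_0^1 I(X_i;Y \mid \G_{i,s})\,ds .
$$
This is the Shapley value \cite{Shap} of $X_i$ for the information about $Y$.

\begin{lemma}
\label{lem:entropy}
We have $\sum_i C_i = H(Y)$. Moreover, for each possible value $x \ne 0$ of $X_i$,
$$
	\Var\bigl( \Ex(\langle Y,x\rangle \mid \G_{i,s}) \bigr) \ \ge \ s\,w_i(x)\,\|x\|^2 .
$$
\end{lemma}

\paragraph{Shares of the dimension.}
Let $\Gamma^+$ be the Moore--Penrose inverse of $\Gamma$. We use the leverages $\vartheta_i := \mathrm{trace}(\Gamma^+\Gamma_i)$, familiar from linear regression. If $m_i \ne 0$, we put $u_i := m_i^2/\vartheta_i$.

\begin{lemma}
\label{lem:rank}
We have $\sum_i \vartheta_i \le k$ and $m_i^2 \le \vartheta_i$. If $m_i \ne 0$, then
$$
	\Ex\bigl( \Delta_i(X_i)^2\, w_i(X_i) \bigr) \ \ge \ m_i^2\,(u_i - m_i^2)_+ .
$$
\end{lemma}

The two lemmas work against each other. If a summand gains much on a small share of the dimension, then the other summands help to predict $\langle Y,x\rangle$ for its values $x$. A bounded variable that is already partly predictable is more expensive, in information, to move. Once this trade-off is quantified for a single summand, the following result finishes the job.

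\begin{proposition}
\label{prop:sum}
Let $F$ be continuous, convex and strictly increasing on $[0,1]$, with $F(0) = 0$.

\noindent{\rm (a)} If $C_i \ge \vartheta_i F(u_i)$ whenever $m_i \ne 0$, then $M \le k$ and $kF(M/k) \le H(Y)$.

\noindent{\rm (b)} If $\B \subset \ell_\infty^d$ and the hypothesis of {\rm (a)} holds for every $Y$, then \eqref{eq:Nem} holds for these summands with
$$
	K \ = \ 1 + k\max\{u \in [0,1] : F(u) \le L/k\} .
$$
\end{proposition}

\section{The symmetric case: Random codes are extremal.}
\label{sec:sym}

For Rademacher sums the trade-off is given by the function $J$ of \eqref{eq:J}.

\begin{lemma}
\label{lem:sym}
If $X_i = \epsilon_i x_i$ with fixed vectors $x_i \ne 0$, then $C_i \ge \vartheta_i J(u_i)$ whenever $m_i \ne 0$.
\end{lemma}

Together with an analysis of Example~\ref{ex:code}, this gives our main result.

\begin{theorem}
\label{thm:sym}
There is a universal constant $c$ such that for all $k,d \ge 1$,
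$$
	k\,\psi(L/k) - c\log(2+\min(k,L)) \ \le \ \Ks(k,d) \ \le \ k\,\psi(L/k) + 1 .
$$
\end{theorem}

Since $\min(k,L) \le k\psi(L/k) \le \min(k,2L)$, the ratio of the two bounds tends to one whenever $\min(k,d) \to \infty$. The optimal constant for symmetric summands is the square of the Rademacher type 2 constant, so the upper bound can also be read geometrically.

\begin{corollary}
If the unit ball of a $k$-dimensional normed space with type 2 constant $T_2$ is a polytope with $N$ facets, then $\log N \ge kJ\bigl((T_2^2-1)/k\bigr)$.
\end{corollary}

In particular, a polytope norm with $T_2^2 = (1-o(1))k$ needs $2^{(1-o(1))k}$ facets, as many as $\ell_1^k$. The bound $2L$ gives only $e^{(1-o(1))k/2}$.

For first moments there is no additive error. Apply Lemma~\ref{lem:sym} and Proposition~\ref{prop:sum}(a) to the vectors $x_i = (v_i)_{v\in V}$, with $Y$ a maximizing coordinate. This gives a version of Massart's finite class lemma \cite{Mas} that takes the rank into account.

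\begin{corollary}
Let $V \subset \R^n$ consist of $N$ vectors that span a space of dimension at most $k$. Then
$$
	\Bigl( \Ex\max_{v\in V}\sum_{i=1}^n \epsilon_i v_i \Bigr)^2
	\ \le \ k\,\psi\Bigl(\frac{\log N}{k}\Bigr) \sum_{i=1}^n \max_{v\in V} v_i^2 .
$$
Equality holds for $n = k$ and $V = \{-1,1\}^k$.
\end{corollary}

\begin{remark}
The lower bound for $\ell_\infty^d$ in \cite{DGVW} comes from the central limit theorem. This might suggest the Gaussian rate-distortion function, and with it the constant $k(1-e^{-2L/k})$. That constant is too small: in Example~\ref{ex:cube} it equals $3k/4$. The extremal sums here have only $k$ terms.
\end{remark}

\section{Dropping symmetry.}
\label{sec:nonsym}

Without symmetry we can no longer reduce to summands with two values. Instead we treat each value $x$ of $X_i$ separately. For $W,\nu \in [-1,1]$ let
$$
	D(W,\nu) \ := \ \sum_\pm \frac{1\pm W}{2}\log\frac{1\pm W}{1\pm\nu}
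$$
be the relative entropy between random signs with means $W$ and $\nu$. The function $D$ is jointly convex, and we need a remainder term in Jensen's inequality for it.

\begin{lemma}
\label{lem:jensen}
For arbitrary random variables $W,\nu \in [-1,1]$,
$$
	\Ex D(W,\nu) \ \ge \ D(\Ex W,\Ex\nu) + \tfrac{4}{15}\,(\Ex W - \Ex\nu)^2 \Var(\nu) .
$$
\end{lemma}

Put $W_i(x) := \Ex(\langle Y,x\rangle \mid X_i = x)/\|x\|$ and $\nu_i(x) := \langle\Ex Y,x\rangle/\|x\|$, both being $0$ at $x = 0$. Then $W_i - \nu_i = \Delta_i$. Combining Lemmas~\ref{lem:entropy}, \ref{lem:rank} and \ref{lem:jensen}, we shall show that
\begin{equation}
\label{eq:cost}
	C_i \ \ge \ \Ex D\bigl(W_i(X_i),\nu_i(X_i)\bigr) + \tfrac{2}{15}\,m_i^2\,(u_i - m_i^2)_+
\end{equation}
whenever $m_i \ne 0$. The centered and general cases differ only in the bound available for the first term.

\subsection{Centered summands}

\begin{lemma}
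\label{lem:cen}
Let $R \ge 0$ and $W,\nu \in [-1,1]$ be random variables with $\Ex R^2 = 1$ and $\Ex(R\nu) = 0$. Then $\Ex D(W,\nu) \ge J\bigl((\Ex RW)^2\bigr)$.
\end{lemma}

The pointwise inequality behind this lemma is a relative of Delyon's bound $\exp(x - x^2/6) \le 1 + x + x^2/3$; see \cite{Del}.

\begin{theorem}
\label{thm:cen}
If $L \le k/4$ or $L \ge k\log 2$, then $\Kc(k,d) \le k\psi(L/k) + 1$. For all $k$ and $d$ we have $\Kc(k,d) \le 1.07\,k\psi(L/k) + 1$.
\end{theorem}

The lower bound of Theorem~\ref{thm:sym} applies to $\Kc$ as well. So in the two stated ranges, dropping symmetry changes the optimal constant by at most $O(\log(2+\min(k,L)))$.

\subsection{General summands}

Here we use Kullback's refinement of Pinsker's inequality \cite{Kul,FHT},
\begin{equation}
\label{eq:Kullback}
	D(W,\nu) \ \ge \ (W-\nu)^2/2 + (W-\nu)^4/36 .
\end{equation}
It has $1/36$ where the series \eqref{eq:J} has $1/12$. Near equality in \eqref{eq:Kullback} requires a slightly biased sign, with $\nu \approx -(W-\nu)/3$. The next example creates this bias while still using essentially one dimension per summand.

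\begin{example} \textbf{(Perturbed Hadamard columns)} \
\label{ex:Had}
Let $q$ be a power of two, and let $b_1,\ldots,b_{q-1}$ be the nonconstant columns of Sylvester's $q\times q$ Hadamard matrix. Fix an integer $j \le q/2$. Independently for each $i$, form $U_i \in \{-1,1\}^q$ from $\epsilon_i b_i$ by changing $j$ of its $q/2$ positive entries, chosen uniformly at random, to $-1$. Every entry of $U_i$ has mean $-\delta$, where $\delta := 2j/q$, and the entries always add up to $-q\delta$.
\end{example}

Many independent copies of this block, combined by a source code, show that the coefficient $1/36$ is the right one.

\begin{theorem}
\label{thm:gen}
For all $k,d \ge 1$,
$$
	\Kg(k,d) \ \le \ k\min\bigl(1,\ \sqrt{81 + 36L/k} - 9\bigr) + 1 .
$$
Conversely, as $t \downarrow 0$,
$$
	\liminf_{k\to\infty} \frac{\Kg(k,\lceil e^{tk}\rceil)}{k} \ \ge \ 2t - \frac29 t^2 - O(t^{9/4}) .
$$
\end{theorem}

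Note that $\sqrt{81+36t} - 9 = 2t - \frac29t^2 + O(t^3)$, whereas $\psi(t) = 2t - \frac23t^2 + O(t^3)$.

\section{Comparisons.}
\label{sec:comp}

Table~\ref{tab} lists the bounds on $K/k$ when $k \to \infty$ and $L/k \to t > 0$. In its first row the entry $1$ comes from John's theorem; the argument in \cite{DGVW} covers uncentered summands too.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|}
	\hline
	& General case & Centered case & Symmetric case \\
	\hline\hline
	Upper bound, \cite{DGVW} & $\min(1,8t)$ & $\min(1,2et)$ & $\min(1,2t)$ \\
	\hline
	Upper bound, here & $\min(1,\sqrt{81+36t}-9)$ & $\psi(t)$ if $t < 1/4$, & $\psi(t)$ \\
	& & else $\min(1,1.07\,\psi(t))$ & \\
	\hline
	Lower bound, all $t$ & $\psi(t)$ & $\psi(t)$ & $\psi(t)$ \\
	\hline
	Truth up to $o(t^2)$ & $2t - \frac29t^2$ & $2t - \frac23t^2$ & $2t - \frac23t^2$ \\
	\hline
\end{tabular}
\caption{Asymptotic bounds for $K(k,d)/k$.}
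\label{tab}
\end{table}

In the symmetric case the earlier bound is asymptotically sharp only for $t \to 0$ and for $t \ge \log 2$. At $t = 1/2$, where $2L$ and $k$ agree, the truth is $\psi(1/2)\,k \approx 0.82\,k$. Theorem~\ref{thm:gen} also contains the bound $2\log(2d) + 1$ for all of $\ell_\infty^d$, in each of the three cases. So the cases share their leading term for small $t$, and it is the dimension that tells them apart: its effect is three times weaker for uncentered summands.

Two questions are left open. We expect that $\psi(t)$ is also the answer for centered summands when $1/4 < t < \log 2$, but the constant in Lemma~\ref{lem:jensen} is too small to prove it. For general summands we have not found the exact limit at fixed $t \in (0,\log 2)$.

\section{Proofs.}
\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:info}}

\paragraph{Proof of Lemma~\ref{lem:entropy}.}
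Let $\tau_1,\ldots,\tau_n$ be independent uniform variables on $[0,1]$, independent of the summands. For fixed distinct values of the $\tau_i$, the chain rule gives
$$
	H(Y) \ = \ I(X_1,\ldots,X_n;Y) \ = \ \sum_i I\bigl(X_i;Y \mid (X_l)_{l:\,\tau_l<\tau_i}\bigr) .
$$
Given $\tau_i = s$, the set $\{l : \tau_l < \tau_i\}$ has the law of $A$. Averaging proves the first claim.

Next fix $A$ and $v \in \B$. The variables $\langle g_l(X_l),v\rangle$, $l \in A$, are mutually orthogonal. Each is the projection of $\Ex(\langle Y,v\rangle \mid (X_l)_{l\in A})$ onto the centered functions of $X_l$. Bessel's inequality yields
\begin{equation}
\label{eq:Bessel}
	\Var\Bigl( \Ex\bigl(\langle Y,v\rangle \mid (X_l)_{l\in A}\bigr) \Bigr) \ \ge \ \sum_{l\in A} v^\top\Gamma_l v .
\end{equation}
The mean of this conditional expectation does not depend on $A$. Averaging over $A$ proves the second claim. \hfill$\Box$

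\paragraph{Proof of Lemma~\ref{lem:rank}.}
First, $\sum_i\vartheta_i = \mathrm{rank}(\Gamma) \le k$. Let $\ell(x) := g_i(x)^\top\Gamma^+g_i(x)$, so that $\Ex\ell(X_i) = \vartheta_i$. Since $g_i(x)$ lies in the range of $\Gamma$,
\begin{equation}
\label{eq:lev}
	\langle g_i(x),v\rangle^2 \ \le \ \ell(x)\,v^\top\Gamma v \qquad\text{for all } v \in \B .
\end{equation}
Inequality \eqref{eq:Bessel} with $A = \{1,\ldots,n\}$ gives $v^\top\Gamma v \le \|v\|^2$. Hence $\Delta_i(x)^2 \le \ell(x)$, and $m_i^2 \le \vartheta_i$ by \eqref{eq:CS}.

The last claim is trivial if $\vartheta_i \ge 1$, so let $\vartheta_i < 1$. Averaging \eqref{eq:lev} over $x$ shows that $v^\top\Gamma_iv \le \vartheta_i\,v^\top\Gamma v$, that is,
$$
	(1-\vartheta_i)\,v^\top\Gamma v \ \le \ v^\top(\Gamma-\Gamma_i)v .
$$
Using \eqref{eq:lev} again, now with $v = x$, we get $(1-\vartheta_i)\Delta_i(x)^2 \le \ell(x)w_i(x)$. Thus $\sqrt{1-\vartheta_i}\,\Delta_i^2 \le \sqrt{\ell}\,|\Delta_i|\sqrt{w_i}$. By \eqref{eq:CS} and Cauchy--Schwarz,
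$$
	(1-\vartheta_i)\,m_i^4 \ \le \ (1-\vartheta_i)\bigl(\Ex\Delta_i(X_i)^2\bigr)^2
	\ \le \ \vartheta_i\Ex\bigl(\Delta_i(X_i)^2w_i(X_i)\bigr) .
$$
It remains to divide by $\vartheta_i$. \hfill$\Box$

\paragraph{Proof of Proposition~\ref{prop:sum}.}
By \eqref{eq:CS} and Lemma~\ref{lem:rank}, $M \le \sum_i m_i^2 \le k$. Apply Jensen's inequality with weight $\vartheta_i/k$ at $u_i$, for the indices with $m_i \ne 0$, and the remaining weight at $0$. With Lemma~\ref{lem:entropy} this gives
$$
	H(Y) \ \ge \ \sum_{i:\,m_i\ne0}\vartheta_iF(u_i) \ \ge \ kF\Bigl(\sum_i m_i^2/k\Bigr) \ \ge \ kF(M/k) .
$$
For (b), let $Y$ be a signed coordinate functional with $\langle Y,S_n-\Ex S_n\rangle = Z := \|S_n-\Ex S_n\|_\infty$. Then $H(Y) \le L$ and $(\Ex Z)^2 = M\sigma^2$. The variable $Z_i := \|S_n - X_i - \Ex S_n\|_\infty$ does not depend on $X_i$, and $|Z - Z_i| \le \|X_i\|_\infty$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives $\Var(Z) \le \sum_i\Ex(Z-Z_i)^2 \le \sigma^2$. So $\Ex Z^2 \le (M+1)\sigma^2$, and (a) applies. \hfill$\Box$

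\subsection{Proofs for Section~\ref{sec:sym}}

From now on we write
$$
	h(u) \ := \ J(u)/u \ = \ \sum_{j\ge0}\frac{u^j}{(2j+1)(2j+2)} .
$$
This function is increasing and convex, and $\vartheta_iJ(u_i) = m_i^2h(u_i)$.

\paragraph{Proof of Lemma~\ref{lem:sym}.}
We drop the index $i$ from $m_i$, $u_i$, $\epsilon_i$ and $\G_{i,s}$. Here $\Delta_i(\pm x_i) = m$ and $w_i(x_i) = w_i(-x_i)$. So Lemma~\ref{lem:rank} says that $w_i(x_i) \ge w := (u-m^2)_+$. Note that $w < 1$.

Using $Y$ and independent randomness, generate a sign $\xi$ with conditional mean $\langle Y,x_i\rangle/\|x_i\|$. Put $\mu := \Ex(\xi\mid\G_s)$ and $\rho := \Ex(\epsilon\xi\mid\G_s)$. Then $\Ex\rho = m$, and $\Ex\mu^2 \ge sw$ by Lemma~\ref{lem:entropy}. Given $\G_s$, the sign $\epsilon$ is uniform. The event $\xi = \pm1$ has probability $(1\pm\mu)/2$, and on this event $\epsilon$ has mean $\pm\rho/(1\pm\mu)$. By data processing, with the convention $0/0 = 0$,
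\begin{align*}
	I(X_i;Y\mid\G_s) \ \ge \ I(\epsilon;\xi\mid\G_s)
	\ &= \ \Ex\sum_\pm\frac{1\pm\mu}{2}\,J\Bigl(\frac{\rho^2}{(1\pm\mu)^2}\Bigr) \\
	&\ge \ \sum_{j\ge0}\frac{1}{(2j+1)(2j+2)}\,\Ex\frac{\rho^{2j+2}}{(1-\mu^2)^{2j+1}} \\
	&\ge \ \sum_{j\ge0}\frac{1}{(2j+1)(2j+2)}\,\frac{m^{2j+2}}{(1-sw)^{2j+1}} .
\end{align*}
The second line uses $(1+\mu)^{2j+1} + (1-\mu)^{2j+1} \ge 2$, and the third is H\"older's inequality. Expanding in powers of $w$ and integrating over $s$, we obtain
$$
	\frac{C_i}{m^2} \ \ge \ \sum_{j,l\ge0}\alpha_{jl}\,m^{2j}w^l , \qquad
	\alpha_{jl} := \binom{2j+l}{l}\frac{1}{(2j+1)(2j+2)(l+1)} .
$$
On the other hand,
$$
	h(m^2+w) \ = \ \sum_{j,l\ge0}\beta_{jl}\,m^{2j}w^l , \qquad
	\beta_{jl} := \binom{j+l}{l}\frac{1}{(2j+2l+1)(2j+2l+2)} .
$$
We have $\alpha_{j0} = \beta_{j0}$. For $l \ge 1$,
$$
	\frac{\alpha_{jl}/\beta_{jl}}{\alpha_{j,l-1}/\beta_{j,l-1}}
	\ = \ \Bigl(1+\frac{j}{j+l}\Bigr)\Bigl(1+\frac{1}{j+l}\Bigr)\cdot\frac{l}{l+1}\cdot\frac{2j+2l+1}{2j+2l-1} \ \ge \ 1 ,
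$$
because the first two factors have product at least $1 + (j+1)/(j+l) \ge 1 + 1/l$. Hence $\alpha_{jl} \ge \beta_{jl}$ for all $j,l$, and $C_i \ge m^2h(m^2+w) \ge m^2h(u)$. \hfill$\Box$

\paragraph{Proof of Theorem~\ref{thm:sym}.}
Symmetric summands $X_i$ have the same joint law as the $\epsilon_iX_i$, with signs independent of the $X_i$. Conditioning on the $X_i$, we get the upper bound from Lemma~\ref{lem:sym} and Proposition~\ref{prop:sum}(b).

For the lower bound we first show that
\begin{equation}
\label{eq:low}
	\Ks(k,d) \ \ge \ k\psi(L/k) - 4\log(2k+2) - 5 .
\end{equation}
Since $J' \ge 1/2$, the function $\psi$ is Lipschitz with constant $2$. So we may assume that $L' := L - 2\log(2k+2)$ is positive, and it suffices to prove $\Ks(k,d) \ge ku - 5$ for $u := \psi(L'/k)$. We may also assume $ku > 5$. Let $z$ be the largest integer with $z \le k\sqrt u$ and $z \equiv k \pmod 2$. Then $z > 0$ and $z^2/k \ge ku - 4$. The standard entropy bound for binomial coefficients \cite[Section 11.1]{CT} gives
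$$
	\Pr(\epsilon_1+\cdots+\epsilon_k = z) \ \ge \ \frac{e^{-kJ(z^2/k^2)}}{k+1} \ \ge \ \frac{e^{-L'}}{k+1} \ = \ \frac{2(k+1)}{d} .
$$
In Example~\ref{ex:code}, averaged over the random rows, the $d$ coordinates of $S_k$ are independent. Hence $\|S_k\|_\infty \ge z$ with probability at least $1 - e^{-2(k+1)}$. For some fixed choice of rows, therefore, $\Ex\|S_k\|_\infty^2/k \ge z^2/k - 1$. This proves \eqref{eq:low}.

If $k \le k' := \lceil L^2\rceil$, then \eqref{eq:low} implies the claim. Suppose that $k > k'$. From $J(u) \le u/2 + u^2/5$ and $\psi(t) \le 2t$ we get $\psi(t) \ge 2t - 2t^2$ for $t \le \log 2$, and this is trivial for larger $t$. Thus $k'\psi(L/k') \ge 2L - 2 \ge k\psi(L/k) - 2$. Now use $\Ks(k,d) \ge \Ks(k',d)$ and apply \eqref{eq:low} to $k'$. \hfill$\Box$

\subsection{Proofs for Section~\ref{sec:nonsym}}

We shall use the variational bound
\begin{equation}
\label{eq:DV}
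	D(W,\nu) \ \ge \ \sum_\pm\frac{1\pm W}{2}\log f_\pm - \log\sum_\pm\frac{1\pm\nu}{2}f_\pm , \qquad f_+,f_- > 0 .
\end{equation}
For the upper bounds on $\Kc$ and $\Kg$ it suffices to consider summands with finitely many values. Indeed, $X_i$ is a limit in $L^2$ of conditional expectations given finite sub-$\sigma$-fields of $\sigma(X_i)$, and these have the same mean as $X_i$.

\paragraph{Proof of Lemma~\ref{lem:jensen}.}
Write $W_0 := \Ex W$, $\nu_0 := \Ex\nu$ and $\Delta := W_0 - \nu_0$. If $\Delta = 0$ or $|\nu_0| = 1$, the claim is Jensen's inequality. By symmetry we may assume $\Delta > 0$ and $|\nu_0| < 1$. Take $f_\pm = (1\pm W_0)/(1\pm\nu_0)$ in \eqref{eq:DV}; if $W_0 = 1$, then $W \equiv 1$, and the choice $f_- = 0$ is allowed. Taking expectations gives
$$
	\Ex D(W,\nu) \ \ge \ D(W_0,\nu_0) - \Ex\log(1+V) , \qquad V := \frac{\Delta\,(\nu-\nu_0)}{1-\nu_0^2} .
$$
Here $\Ex V = 0$ and $-1 \le V \le \zeta := (1-\nu_0)/(1+\nu_0)$. By Jensen's inequality for the density $2s$ on $[0,1]$,
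$$
	V - \log(1+V) \ = \ V^2\int_0^1\frac{s\,ds}{1+sV} \ \ge \ V^2\int_0^1\frac{s\,ds}{1+s\zeta} \ \ge \ \frac{V^2}{2(1+2\zeta/3)} .
$$
Since $1-\nu_0^2 = 4\zeta/(1+\zeta)^2$, it follows that
$$
	-\Ex\log(1+V) \ \ge \ \frac{(1+\zeta)^4}{32\,\zeta^2(1+2\zeta/3)}\,\Delta^2\Var(\nu) .
$$
The fraction exceeds $4/15$, because
$$
	45(1+\zeta)^4 - 384\zeta^2 - 256\zeta^3
	\ = \ \bigl(\zeta-\tfrac53\bigr)^2\bigl(45\zeta^2+74\zeta+\tfrac{23}{3}\bigr) + \tfrac{640}{27} \ > \ 0 .
	\eqno{\Box}
$$

\paragraph{Proof of (\ref{eq:cost}).}
Fix $s$ and a possible value $x \ne 0$ of $X_i$, and put
$$
	W := \Ex(\langle Y,x\rangle\mid\G_{i,s},X_i=x)/\|x\| , \qquad
	\nu := \Ex(\langle Y,x\rangle\mid\G_{i,s})/\|x\| .
$$
As $X_i$ is independent of $\G_{i,s}$, these variables have means $W_i(x)$ and $\nu_i(x)$. Moreover, $I(X_i;Y\mid\G_{i,s})$ is the average over $x$ of the expected relative entropy between the laws of $Y$ given $(\G_{i,s},X_i=x)$ and given $\G_{i,s}$. Passing from $Y$ to a random sign with mean $\langle Y,x\rangle/\|x\|$ shows that this relative entropy is at least $D(W,\nu)$. By Lemmas~\ref{lem:jensen} and \ref{lem:entropy},
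$$
	I(X_i;Y\mid\G_{i,s}) \ \ge \ \Ex D\bigl(W_i(X_i),\nu_i(X_i)\bigr) + \tfrac{4}{15}\,s\Ex\bigl(\Delta_i(X_i)^2w_i(X_i)\bigr) .
$$
Integrate over $s$ and apply Lemma~\ref{lem:rank}. \hfill$\Box$

\paragraph{Proof of Lemma~\ref{lem:cen}.}
Fix $r_0 > 0$ and put $\beta := \tanh(r_0)/r_0$. For $r > 0$, apply $\log z \le z - 1$ with $z = \beta r(\coth r + \nu)$. This gives
$$
	\log(\cosh r + \nu\sinh r) \ \le \ \beta r\nu + \beta r^2/2 + G(r) ,
$$
where
$$
	G(r) \ := \ \log\frac{\sinh r}{\beta r} + \beta r\coth r - 1 - \frac{\beta r^2}{2} .
$$
The derivative $G'(r) = (r\coth r - 1)(1/r - \beta\coth r)$ has the sign of $r_0 - r$. So we may replace $G(r)$ by $G(r_0) = \log\cosh r_0 - \beta r_0^2/2$, and the resulting inequality extends to $r = 0$ by continuity. Now use \eqref{eq:DV} with $f_\pm = e^{\pm r}$ and $r = r_0R$. Because $\Ex(R\nu) = 0$ and $\Ex R^2 = 1$,
$$
	\Ex D(W,\nu) \ \ge \ r_0\Ex(RW) - \log\cosh r_0 .
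$$
By symmetry we may assume $m := \Ex(RW) \in [0,1]$. Then the supremum of the right side over $r_0$ is $J(m^2)$. \hfill$\Box$

\paragraph{Proof of Theorem~\ref{thm:cen}.}
For centered summands, Lemma~\ref{lem:cen} applies with $R = \|X_i\|/a_i$, $W = W_i(X_i)$ and $\nu = \nu_i(X_i)$, and here $\Ex(RW) = m_i$. So \eqref{eq:cost} yields
$$
	C_i \ \ge \ m_i^2\bigl( h(m_i^2) + \tfrac{2}{15}(u_i - m_i^2)_+ \bigr) .
$$
Let $\tilde h$ agree with $h$ on $[0,0.46]$ and with the tangent of $h$ at $0.46$ on $[0.46,1]$. From the formulas
$$
	J(u) = \sqrt u\,\artanh\sqrt u + \tfrac12\log(1-u) , \qquad
	h'(u) = -\frac{\log(1-u) + \sqrt u\,\artanh\sqrt u}{2u^2}
$$
one finds
$$
	J(0.46) \approx 0.2520 , \quad h'(0.46) \approx 0.1325 , \quad
	\tilde h(1) \approx 0.6194 , \quad J(0.94) \approx 0.6143 .
$$
Thus $\tilde h \le h$ is increasing and convex, with slope below $2/15$. Consequently $C_i \ge m_i^2\tilde h(u_i)$, and Proposition~\ref{prop:sum}(b) applies with $F(u) = u\tilde h(u)$.

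If $L/k \le 1/4 < J(0.46)$, the maximum in that proposition equals $\psi(L/k)$. If $L/k \ge \log 2$, it is at most $1 = \psi(L/k)$. For the remaining claim it suffices to show $F(u) \ge J(0.94u)$, that is, $\tilde h(u) \ge 0.94\,h(0.94u)$, since $1/0.94 < 1.07$. This is clear on $[0,0.46]$. On $[0.46,1]$ the left side is affine, the right side is convex, and the inequality holds at both endpoints. \hfill$\Box$

\paragraph{Proof of Theorem~\ref{thm:gen}.}
By \eqref{eq:cost}, \eqref{eq:Kullback} and \eqref{eq:CS},
$$
	C_i \ \ge \ \frac{m_i^2}{2} + \frac{m_i^4}{36} + \frac{2}{15}\,m_i^2(u_i-m_i^2)_+
	\ \ge \ m_i^2\Bigl(\frac12 + \frac{u_i}{36}\Bigr) .
$$
The upper bound follows from Proposition~\ref{prop:sum}(b) with $F(u) = u/2 + u^2/36$.

For the lower bound let $t$ be small and $\lambda_0 := \sqrt{2t}$. In Example~\ref{ex:Had} choose $q \in [\lambda_0^{-3/2},2\lambda_0^{-3/2})$ and $j = \lfloor q\lambda_0/6\rfloor$, so that $\delta = \lambda_0/3 + O(\lambda_0^{3/2})$. With $p := q-1$ define
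$$
	T_y := \sum_{i=1}^p\bigl(U_i(y)+\delta\bigr) , \qquad
	\Lambda(\lambda) := \Ex\log\Bigl(\frac1q\sum_{y=1}^q e^{\lambda T_y}\Bigr) .
$$
All estimates below are uniform in $\lambda \in [\lambda_0/2,2\lambda_0]$.

We first compute $\Lambda$. The second, third and fourth cumulants of $U_i(y)$ are $1-\delta^2$, $2\delta(1-\delta^2)$ and $-2 + O(\delta^2)$. Hence
$$
	\phi(\lambda) \ := \ \log\Ex e^{\lambda(U_i(y)+\delta)}
	\ = \ \frac{\lambda^2}{2} - \frac{\lambda_0^2\lambda^2}{18} + \frac{\lambda_0\lambda^3}{9} - \frac{\lambda^4}{12} + O(\lambda_0^{9/2}) .
$$
With $\tau := \sinh\lambda/(\cosh\lambda - \delta\sinh\lambda) = O(\lambda_0)$ we can write
$$
	V_y \ := \ e^{\lambda T_y - p\phi(\lambda)} \ = \ \prod_{i=1}^p\bigl(1+\tau(U_i(y)+\delta)\bigr) .
$$
The average $\bar V$ of $V_1,\ldots,V_q$ has mean $1$. Since $\sum_yT_y = 0$, it satisfies $\bar V \ge e^{-p\phi(\lambda)} \ge 1/2$. For $v \ge 1/2$ we have $v - 1 - (v-1)^2 \le \log v \le v - 1$, and so
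$$
	p\phi(\lambda) - \Var(\bar V) \ \le \ \Lambda(\lambda) \ \le \ p\phi(\lambda) .
$$
Let $y \ne y'$ and $a := (1-\delta)^2$. There are $q/2$ indices $i$ with $b_i(y) \ne b_i(y')$. For these, $U_i(y)$ and $U_i(y')$ are never both positive, and their covariance is $-a$. For the other $q/2-1$ indices, both are positive with probability at most $a/2$, and the covariance is at most $a$. Therefore
\begin{align*}
	\Ex\bar V^2 \ &\le \ q^{-1}(1+\tau^2)^{q-1} + (1-q^{-1})(1-a\tau^2)(1-a^2\tau^4)^{q/2-1} \\
	&= \ 1 + (1-q^{-1})(1-a)\tau^2 + \tfrac12(1-a^2)\,q\tau^4 + O(\tau^4 + q^2\tau^6) \\
	&= \ 1 + O(\lambda_0^3) .
\end{align*}
We conclude that $\Lambda(\lambda)/p = \phi(\lambda) + O(\lambda_0^{9/2})$.

Next consider $f(\lambda) := (qt+\Lambda(\lambda))/(p\lambda)$. With $\lambda_1 := \sqrt{2qt/p} = \lambda_0 + O(\lambda_0^{5/2})$, the expansion of $\phi$ gives
$$
	f(\lambda) \ = \ \lambda_1 + \frac{(\lambda-\lambda_1)^2}{2\lambda} - \frac{\lambda_0^3}{36}
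	+ O\bigl(\lambda_0^2|\lambda-\lambda_1| + \lambda_0^{7/2}\bigr) .
$$
So $f$ attains its minimum over $[\lambda_0/2,2\lambda_0]$ at an interior point $\lambda_*$, and
\begin{equation}
\label{eq:fstar}
	f(\lambda_*) \ \ge \ \lambda_1 - \lambda_0^3/36 - O(\lambda_0^{7/2}) .
\end{equation}
The condition $f'(\lambda_*) = 0$ says that $\lambda_*\Lambda'(\lambda_*) - \Lambda(\lambda_*) = qt$ and $\Lambda'(\lambda_*) = pf(\lambda_*)$.

Given $U = (U_1,\ldots,U_p)$, draw $Y \in \{1,\ldots,q\}$ with probabilities proportional to $e^{\lambda_*T_y}$. Then $\Ex T_Y = \Lambda'(\lambda_*)$. The information $I(U;Y)$ is at most the expected relative entropy of this conditional law with respect to the uniform law, which is $\lambda_*\Lambda'(\lambda_*) - \Lambda(\lambda_*) = qt$.

We now apply the direct part of the rate-distortion theorem for finite alphabets \cite{Sha}, \cite[Theorem 10.2.1]{CT}, with distortion equal to a constant minus $T_y$. It states that for every $\eta > 0$ and all large $N$ there is a set $\mathcal{C} \subset \{1,\ldots,q\}^N$ with $|\mathcal{C}| \le e^{N(qt+\eta)}$ such that
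$$
	\Ex\max_{y\in\mathcal{C}}\sum_{l=1}^N T^{(l)}_{y_l} \ \ge \ N\bigl(pf(\lambda_*) - \eta\bigr) ,
$$
where $T^{(1)},\ldots,T^{(N)}$ come from independent copies $U^{(l)}$ of $U$.

Take $N = \lfloor k/(q+\eta/t)\rfloor$, so that $qN \le k$ and $|\mathcal{C}| \le e^{tk}$. The $pN$ independent vectors $(U_i^{(l)}(y_l))_{y\in\mathcal{C}}$ have maximum norm $1$. They lie in the image of $\R^{q\times N}$ under the linear map $x \mapsto (\sum_l x(y_l,l))_{y\in\mathcal{C}}$, which has dimension at most $k$. Their centered sum has the coordinates $\sum_lT^{(l)}_{y_l}$. Hence, for small $\eta$,
$$
	\Kg(k,\lceil e^{tk}\rceil) \ \ge \ N\bigl(pf(\lambda_*)-\eta\bigr)^2/p .
$$
Let $k \to \infty$ and then $\eta \to 0$. By \eqref{eq:fstar},
$$
	\liminf_{k\to\infty}\frac{\Kg(k,\lceil e^{tk}\rceil)}{k} \ \ge \ \frac pq\,f(\lambda_*)^2
	\ \ge \ 2t - \frac{\lambda_0^4}{18} - O(\lambda_0^{9/2})
	\ = \ 2t - \frac29t^2 - O(t^{9/4}) .
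	\eqno{\Box}
$$

\end{document}
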